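# Prophet inequalities for selling with a known final price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sale of an asset whose final price is known in advance, without fixing a model for the resulting bridge. Gains are measured from the final price and compared with those of a prophet, who sells at the maximum.

We prove that one explicit rule, which uses no knowledge of the law of the price, earns at least one third of the prophet's expected gain for every process with exchangeable increments, conditionally on the final price. This covers all Lévy processes, with arbitrary jumps. The fraction is exactly one third whenever there are no upward jumps and the final price is not below the initial one. No rule can guarantee one half. For an integrable Lévy process of known law, on average over the final price and over an exponentially distributed horizon, we raise the fraction to $0.426$ for arbitrary jumps, and to the optimal value $1/2$ when there are no upward jumps.

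## 1. Introduction

This paper asks how much it is worth, to someone who has to sell an asset, to know its final price in advance. Let $\{P_t\}$, $t\in[0,1]$, be the price, normalized by $P_0=0$, and let $P_1$ be known at time $0$. The gain from selling at time $t$ rather than at the end is
$$X_t:=P_t-P_1 .$$

The classical case is the standard Brownian bridge. There (see [19], [8]) it is optimal to sell as soon as $X_t\ge\beta_*\sqrt{1-t}$, with $\beta_*\approx0.84$, and the expected gain is about $0.369$. A prophet, who knows the whole path, gains $\mathbb E[\sup_tX_t]\approx0.627$.

Since the Brownian bridge may describe the data poorly, D'Auria and Ferriero [5] built a catalogue of other Gaussian diffusion bridges with explicit optimal barriers. To use such a barrier one must know which model is the true one. We ask what the seller can secure without knowing the model, and when the price may jump.

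We work with all processes with exchangeable increments. This class contains Lévy processes, their bridges, mixtures of these with unknown parameters, and sums drawn without replacement from an urn. It contains the Brownian bridge but not the rest of the catalogue of [5]: we vary the noise, whereas [5] varies the coefficients.

Our main result (Theorem 4.1) concerns the following rule.

> Look at the price at a time chosen uniformly in the time that remains. Sell if it is above the final price. Otherwise repeat.

For every price with exchangeable increments, the resulting time $\tau^*$ satisfies
$$\mathbb E[P_{\tau^*}\mid P_1]\ \ge\ \frac23\,P_1+\frac13\,\mathbb E\Big[\sup_{t\le1}P_t\ \Big|\ P_1\Big].\tag{1.1}$$
No moment assumption is needed. If the price has no upward jumps, then (1.1) is an equality on $\{P_1\ge0\}$, whatever the volatility and the downward jumps. The fraction $1/3$ cannot be replaced by $1/2$, even for a seller who knows the law (Proposition 4.2).

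We then consider an integrable Lévy price of known law and average over the final price and over an exponential horizon (Theorem 5.1). For arbitrary jumps, a barrier built from a Wiener–Hopf factor earns at least $0.426$ of the prophet's gain. Without upward jumps the best constant is exactly $1/2$. We do not determine the best constants for arbitrary jumps.

Earlier work on stopping bridges treats specific models. Examples are $\alpha$-Brownian bridges [9], [5], Gauss–Markov bridges [1], the exponential of a Brownian bridge [6], Bessel bridges [10] and Brownian bridges with an unknown pinning point [7].

Comparisons with a prophet go back to Krengel and Sucheston [15], for independent rewards. The closest results we know are those of Klass [13] and Choi and Klass [4]: for sums of independent centered variables, $\mathbb E[\max_{k\le n}S_k^+]\le2\,\mathbb E[S_n^+]$. Read backwards in time, this says that for a driftless walk one earns half of the prophet's gain, on average over the final price, by selling at once when the final price is below the initial one. That rule earns nothing when the final price is at or above the initial one, a case which includes the problem of [19]. For a random walk of unknown law with $n$ steps, and no information on its final value, Kleer, van Leeuwaarden and Noordenbos [14] show that the best guarantee is $(1+\frac12+\dots+\frac1n)^{-1}$. Their gains are measured from the starting point.

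Section 2 sets up the problem. Section 3 proves the inequality on which the results rest. Section 4 proves (1.1), Section 5 treats Lévy prices, and Section 6 discusses the results.

## 2. The Formulation of the Problem

Let $\{P_t\}$, $t\in[0,1]$, be càdlàg with $P_0=0$. It has *exchangeable increments* if, for every $n$, the variables $P_{k/n}-P_{(k-1)/n}$, $1\le k\le n$, are exchangeable. The same definition applies on any bounded interval.

A *selling time* is a stopping time with values in $[0,1]$ for the usual augmentation $\{\mathcal G_t\}$ of the filtration generated by $\{P_s\}_{s\le t}$, by $P_1$, and by auxiliary variables independent of $P$. We write
$$X_t:=P_t-P_1,\qquad M_t:=\sup_{s\in[t,1]}X_s\ \ge0 .$$
The seller gains $X_\tau$ and the prophet gains $M_0$.

By Kallenberg's theorem [12, Theorem 16.21],
$$P_t=zt+\sigma B_t+\sum_iy_i\big(\mathbf 1_{\{U_i\le t\}}-t\big).\tag{2.1}$$
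Here $B$ is a standard Brownian bridge, the $U_i$ are uniform on $[0,1]$, and the *characteristics* $(z,\sigma,(y_i))$ are random, with $\sum_iy_i^2<\infty$. The bridge, the $U_i$ and the characteristics are mutually independent. Note that $z=P_1$.

By (2.1), $P$ almost surely has no jump at a given time. Its law is unchanged when its increments are reversed in time, or when finitely many time intervals are rearranged. In particular:

* **(E1)** Given $P_1$ and $\{P_s\}_{s\le t}$, the process $\{P_{t+h}-P_t\}_{h\le1-t}$ has exchangeable increments.
* **(E2)** Given $(P_s,P_1)$, the process $\{P_h\}_{h\le s}$ has exchangeable increments.
* **(E3)** The pairs $(P_{t+h}-P_t,\,X_{t+h})$ and $(P_h,\,X_{t+h})$ have the same law.
* **(E4)** The reversed process $\{X_{(1-h)-}\}$ starts at $0$ and has exchangeable increments.

If $P$ is integrable, (E1) gives $\mathbb E[X_s\mid\mathcal G_t]=X_t(1-s)/(1-t)$ for $t\le s<1$. Thus
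$$X_t/(1-t),\quad t<1,\quad\text{is a martingale.}\tag{2.2}$$

**Lemma 2.1.** *If the characteristics are deterministic, then $P$ is continuous in $L^2$, $\mathbb E|P_h|\le C\sqrt h$ for some constant $C$, and $\mathbb E[\sup_t|P_t|]<\infty$.*

*Proof.* By (2.1),
$$\mathbb E[(P_{t+h}-P_t)^2]=z^2h^2+h(1-h)\Big(\sigma^2+\sum_iy_i^2\Big),$$
which gives the first two claims. Doob's inequality and (2.2) bound the supremum over $[0,1/2]$. Time reversal gives the bound over $[1/2,1]$. ∎

**Remark 1.** A list $y_1,\dots,y_n$ drawn in uniformly random order is covered by taking $P_t=\sum_iy_i\mathbf 1_{\{U_i\le t\}}$. The seller can simulate the ordered times herself. She needs to know only $n$ and $\sum_iy_i$.

## 3. A Ladder Inequality

For constant $g$, the next lemma is Kac's formula for the expected maximum. The first step of its proof is Dyson's argument in [11].

**Lemma 3.1.** *Let $\{R_h\}$, $h\in[0,s]$, have exchangeable increments, with $R_0=0$ and supremum $\bar R$. Let $g\ge0$ be bounded, continuous and non-increasing. Then*
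$$\int_0^s\mathbb E\big[R_h^+\,g(R_h)\big]\frac{dh}h\ \le\ \mathbb E\int_0^{\bar R}g(u)\,du .\tag{3.1}$$
*Equality holds if $g$ is constant, and also if $R$ has no upward jumps.*

*Proof.* Both sides are integrals of non-negative quantities. We may therefore condition on the characteristics of $R$ and use Lemma 2.1.

Fix $n$ and put $S_m:=R_{ms/n}$ and $\bar S_m:=\max_{0\le k\le m}S_k$. On $\{S_m\le0\}$ we have $\bar S_m=\bar S_{m-1}$. On $\{S_m>0\}$ we have
$$\bar S_m=S_1+\max_{1\le k\le m}(S_k-S_1).$$
By exchangeability, the last maximum has the same joint law with $S_m$ as $\bar S_{m-1}$ has. Also $\mathbb E[S_1\mid S_m]=S_m/m$. Hence
$$\mathbb E[\bar S_m-\bar S_{m-1}\mid S_m]=S_m^+/m .$$
Since $S_m=\bar S_m$ whenever $\bar S_m>\bar S_{m-1}$, it follows that
$$\sum_{m=1}^n\frac{\mathbb E[S_m^+g(S_m)]}m=\mathbb E\sum_{m=1}^ng(\bar S_m)(\bar S_m-\bar S_{m-1}).\tag{3.2}$$

The left side of (3.2) is a Riemann sum for the left side of (3.1). It converges as $n\to\infty$, because the integrand is continuous on $(0,s]$ and is $O(h^{-1/2})$. The sum on the right is a lower Riemann sum for $\int_0^{\bar S_n}g$, because $g$ is non-increasing. This proves (3.1).

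Finally, $\bar S_n\to\bar R$. For constant $g$ the lower sum is exact. If $R$ has no upward jumps, the mesh of the lower sum is at most $\max_m(S_m-S_{m-1})^+$, which tends to $0$. In both cases dominated convergence gives equality. ∎

The second part of the following lemma is the key estimate. At a uniformly chosen time, the further rise that is missed by selling above the final price is, on average, no larger than the gain from that sale.

**Lemma 3.2.** *Let $P$ have exchangeable increments, and let $U$ be uniform on $[0,1]$ and independent of $P$. Then*
$$\mathbb E[M_0]=\mathbb E[X_U^+]+\mathbb E[M_U],\tag{3.3}$$
$$\mathbb E[M_U-X_U;\,X_U>0]\ \le\ \mathbb E[X_U^+].\tag{3.4}$$
*Equality holds in (3.4) if $P$ has no upward jumps and $P_1\ge0$.*

*Proof.* Apply Lemma 3.1 with $g=1$ to the reversed process of (E4) on $[0,1-t]$. This gives
$$\mathbb E[M_t]=\int_t^1\frac{\mathbb E[X_s^+]}{1-s}\,ds.\tag{3.5}$$
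Integrating over $t$, we obtain $\mathbb E[M_U]=\int_0^1\frac{s}{1-s}\mathbb E[X_s^+]\,ds$. Adding $\mathbb E[X_U^+]$ and using (3.5) at $t=0$ proves (3.3).

For (3.4), let $f(x):=\min\{nx^+,1\}$. By (E1) and Lemma 3.1 with $g=1$, now applied forwards from time $t$,
$$\mathbb E[f(X_t)(M_t-X_t)]=\int_0^{1-t}\mathbb E\big[f(X_t)\,(P_{t+h}-P_t)^+\big]\frac{dh}h .$$
Write $X_t=X_{t+h}-(P_{t+h}-P_t)$. By (E3), the expectation on the right equals $\mathbb E[P_h^+f(X_{t+h}-P_h)]$. Integrating over $t$ and setting $s=t+h$ gives
$$\mathbb E[f(X_U)(M_U-X_U)]=\int_0^1ds\int_0^s\mathbb E\big[P_h^+f(X_s-P_h)\big]\frac{dh}h .$$

Fix $s$ and condition on $(P_s,P_1)$. By (E2), Lemma 3.1 applies with the non-increasing function $g(u)=f(X_s-u)$. With $\bar P_s:=\sup_{h\le s}P_h$, we get
$$\mathbb E[f(X_U)(M_U-X_U)]\le\int_0^1\mathbb E\Big[\int_0^{\bar P_s}f(X_s-u)\,du\Big]ds,$$
with equality if there are no upward jumps. Let $n\to\infty$. By monotone convergence,
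$$\mathbb E[M_U-X_U;\,X_U>0]\le\mathbb E\big[\min\{\bar P_U,X_U^+\}\big]\le\mathbb E[X_U^+].$$
The first inequality is an equality if there are no upward jumps. The second is an equality if $P_1\ge0$, since then $X_s\le P_s\le\bar P_s$. ∎

## 4. The Solution

Let $\xi_1,\xi_2,\dots$ be independent uniform variables on $[0,1]$, independent of $P$. Define
$$t_0:=0,\qquad t_k:=t_{k-1}+(1-t_{k-1})\,\xi_k .$$
This is the uniform stick-breaking sequence, which also describes the convex minorant of a Lévy process [17]. Let
$$\tau^*:=\min\{t_k:\ k\ge1,\ P_{t_k}>P_1\},$$
with $\tau^*:=1$ if there is no such $k$. Then $\tau^*$ is a selling time, $X_{\tau^*}\ge0$, and the definition does not involve the law of $P$.

**Theorem 4.1.** *For every càdlàg process $P$ with exchangeable increments and $P_0=0$,*
$$\mathbb E[X_{\tau^*}\mid P_1]\ \ge\ \tfrac13\,\mathbb E[M_0\mid P_1].$$
*If $P$ has no upward jumps, equality holds on $\{P_1\ge0\}$.*

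*Proof.* The characteristics include $P_1$, so it suffices to treat the case in which they are deterministic. Then $\mathbb E[M_0]<\infty$ by Lemma 2.1.

For any process with exchangeable increments, split $\mathbb E[M_U]$ in (3.3) as
$$\mathbb E[X_U^+]+\mathbb E[M_U-X_U;\,X_U>0]+\mathbb E[M_U;\,X_U\le0].$$
By (3.4),
$$\mathbb E[M_0]\le3\,\mathbb E[X_U^+]+\mathbb E[M_U;\,X_U\le0].\tag{4.1}$$

Let $A_k:=\{X_{t_1}\le0,\dots,X_{t_k}\le0\}$, with $A_0$ the whole space. Condition on $t_1,\dots,t_k$ and on the path up to $t_k$. Since these times are independent of $P$, (E1) shows that
$$u\mapsto P_{t_k+(1-t_k)u}-P_{t_k},\qquad u\in[0,1],$$
has exchangeable increments. Its final value is $-X_{t_k}$. Apply (4.1) to this process with $U=\xi_{k+1}$, and integrate over $A_k$:
$$\mathbb E[M_{t_k};A_k]\le3\,\mathbb E[X_{t_{k+1}}^+;A_k]+\mathbb E[M_{t_{k+1}};A_{k+1}].\tag{4.2}$$

Almost surely $t_k\to1$ and $X_{1-}=X_1=0$. Hence $M_{t_k}\to0$, and $\mathbb E[M_{t_k}]\to0$ by dominated convergence. Summing (4.2) over $k$ gives
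$$\mathbb E[M_0]\le3\sum_{k\ge0}\mathbb E[X^+_{t_{k+1}};A_k]=3\,\mathbb E[X_{\tau^*}].$$

Suppose now that there are no upward jumps and that $P_1\ge0$. Then $-X_{t_k}\ge0$ on $A_k$ for every $k\ge0$. By Lemma 3.2, each inequality (4.2) is an equality. ∎

**Remark 2.** For a divisible position no randomization is needed. The $t_k$, $k\ge1$, form a Poisson process of intensity $dt/(1-t)$. Hence $I_t:=\mathbb P[\tau^*>t\mid P]$ solves
$$dI_t=-\frac{I_t}{1-t}\,\mathbf 1_{\{P_t>P_1\}}\,dt,\qquad I_0=1 .$$
A seller who holds the inventory $I_t$ gains $\mathbb E[X_{\tau^*}\mid P]$. She spreads what is left evenly over the remaining time, and pauses whenever the price is not above its final value. Theorem 4.1 applies to this schedule unchanged.

The classical prophet constant for independent rewards is $1/2$. It is not attainable here.

**Proposition 4.2.** *There is a Lévy bridge with $P_1=0$ and no upward jumps for which $\sup_\tau\mathbb E[X_\tau]<\frac12\mathbb E[M_0]$, the supremum being over all selling times.*

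*Proof.* Take a Lévy process with drift $3$ and jumps of sizes $-1$ and $-3$, conditioned on $P_1=0$. With some probability $1-\varepsilon$ it has one jump of size $-3$. Otherwise it has three jumps of size $-1$. The jump times are independent and uniform, and any $\varepsilon\in(0,1)$ is obtained by a choice of the rates.

In the first case the prophet gains $3/2$ on average. In the second, by (3.5), he gains
$$\int_0^1\big[3(1-r)^2(1-3r)^++3r(1-r)(2-3r)^++3r^2(1-r)\big]dr=\frac{43+32+27}{108}=\frac{17}{18}.$$

Between jumps the path is deterministic. After conditioning on the auxiliary variables, a selling time therefore prescribes, at the start and after each jump, a deterministic time at which to sell if no new jump has occurred.

Let $v_k(y)$ be the optimal gain when $k$ unit jumps are known to remain and the remaining drift is $y=3(1-t)$, so that $X_t=k-y$. Then $v_0=0$ and
$$v_1(y)=\max_{0\le x\le y}\frac xy(1-x)\le\frac1{4y},$$
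$$v_2(y)=\max_{0\le x\le y}\Big\{\frac{x^2}{y^2}(2-x)+\int_x^y\frac{2u}{y^2}\,v_1(u)\,du\Big\}\le\frac1{2y}+\frac\beta{y^2}.$$
Here $\beta:=\max_{x\ge0}(2x^2-x^3-x/2)$. The maximum is attained at $x=(4+\sqrt{10})/6$, and $\beta=0.552\ldots<7/12$.

Suppose the seller plans to sell at time $1-r$ if she has seen no jump. In the first case she gains at most $3r(1-r)$. In the second she gains at most
$$3r^3(1-r)+\int_r^13u^2v_2(3u)\,du\ \le\ w(r):=3r^3(1-r)+\frac{1-r^2}4+\frac{\beta(1-r)}3 .$$
Consequently,
$$\sup_\tau\mathbb E[X_\tau]-\tfrac12\mathbb E[M_0]\le\max_{r\in[0,1]}\Big\{-3(1-\varepsilon)\big(r-\tfrac12\big)^2+\varepsilon\big(w(r)-\tfrac{17}{36}\big)\Big\}.$$
The function $w$ is continuous and $w(1/2)=3/8+\beta/6<17/36$. Hence the maximum is negative for small $\varepsilon>0$. ∎

## 5. Lévy Prices

Let now $P$ be a Lévy process with $\mathbb E|P_1|<\infty$, whose law is known to the seller. For a horizon $T$, also known to her, put $X_t:=P_t-P_T$ and
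$$V(T):=\sup_\tau\mathbb E[X_\tau],\qquad W(T):=\mathbb E\Big[\sup_{t\le T}X_t\Big].$$
Selling times are defined as before, with $T$ in place of $1$. Both functions are non-decreasing, because an initial stretch of time can be ignored. For $q>0$, let
$$V_q:=\int_0^\infty qe^{-qT}V(T)\,dT,\qquad W_q:=\int_0^\infty qe^{-qT}W(T)\,dT .$$
These are finite, since $\mathbb E[\sup_{t\le T}|P_t|]$ grows at most linearly in $T$.

**Theorem 5.1.** *Let $P$ be an integrable Lévy process and let $q>0$.*

**(a)** *$V_q\ge\frac6{25}\big(2-e^{-3/2}\big)W_q\ge0.426\,W_q$.*

**(b)** *If $P$ has no upward jumps, then $V_q\ge\frac12W_q$.*

**(c)** *For each $q$, the constant $\frac12$ in (b) is the best possible.*

*Proof.* Throughout, $T$ is exponential of rate $q$ and independent of $P$. By time reversal, $S_r:=X_{(T-r)-}$ is a copy of $-P$, run up to the independent time $T$.

**(a)** *Step 1: the barrier.* Write $\mathbb E[e^{iuS_r}]=e^{-r\Psi(u)}$. Define measures on $(0,\infty)$ by
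$$\Pi_\pm(dx):=\int_0^\infty e^{-qr}\,\mathbb P[\pm S_r\in dx]\,\frac{dr}r,$$
and put
$$\kappa(u):=\exp\int(1-e^{iux})\,\Pi_+(dx),\qquad\varphi(u):=q\exp\int(1-e^{-iux})\,\Pi_-(dx).$$
We use two standard facts from Wiener–Hopf theory ([18, Section 45], [2, Chapter VI]).

* One has $q+\Psi=\kappa\varphi$. There are subordinators $K$ and $H$, possibly zero, with $\mathbb E[e^{iuK_\ell}]=e^{-\ell(\kappa(u)-1)}$ and $\mathbb E[e^{-iuH_\ell}]=e^{-\ell(\varphi(u)-q)}$.
* The law of a Lévy process at an independent exponential time is, in exactly one way, the convolution of infinitely divisible laws with zero drift on $[0,\infty)$ and on $(-\infty,0]$. The first factor is the law of the supremum up to that time.

By Lemma 3.1 with $g=1$, both $\Pi_\pm$ have finite first moments, and
$$\mathbb E[K_1]=\int x\,\Pi_+(dx)=W_q.$$
Let $g$ increase to $\mathbf 1_{(-\infty,y)}$ in Lemma 3.1, applied to $P$, and let $s\to\infty$. This gives
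$$\Gamma(y):=\int_{(0,y)}x\,\Pi_-(dx)\le\int_0^\infty\mathbb E[P_r;\,0<P_r<y]\,\frac{dr}r\le y.\tag{5.1}$$

Fix $c>0$ and put $d:=1+c$. The seller simulates $H$ and an exponential variable $\zeta$ of rate $cq$, independent of each other and of $(P,T)$. She sells at
$$\tau:=\inf\big\{t\in[0,T):\ T-t<\zeta,\ \ X_t>H_{c(T-t)-}\big\}\wedge T .$$

The process $Z_r:=S_r-H_{cr}$ has exponent $\Psi_Z=\Psi+c(\varphi-q)$, so
$$dq+\Psi_Z=(\kappa+c)\,\varphi.\tag{5.2}$$
Thus the barrier adds a constant to one Wiener–Hopf factor and leaves the other unchanged. Constructing a Lévy process from prescribed factors is an idea of Vigon [20].

The functions $d/(\kappa+c)$ and $q/\varphi$ are the characteristic functions of $K$ and $-H$ at independent exponential times of rates $d$ and $q$. These laws are infinitely divisible with zero drift. By (5.2) and uniqueness, the supremum of $Z$ up to an independent exponential time of rate $dq$ has characteristic function $d/(\kappa+c)$. Let $N$ have this law and be independent of $(S,H)$. Then $\mathbb E[N]=W_q/d$.

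*Step 2: the gain.* Conditionally on $T$, the process $X_t/(T-t)$ is a martingale, as in (2.2). Moreover $\int_0^\infty e^{-qr}\mathbb E|S_r|\,dr/r<\infty$. Optional sampling and Fubini's theorem give
$$\mathbb E[X_\tau]=\mathbb E\int_0^T\mathbf 1_{\{\tau<t\}}\frac{X_t}{T-t}\,dt .$$
The event $\{\tau<T-r\}$ says that $r<T\wedge\zeta$ and that $Z$ is positive somewhere in $[r,T\wedge\zeta)$. The time $T\wedge\zeta$ is exponential of rate $dq$. By the Markov property, $\mathbb E[X_\tau]=\eta((0,\infty))$, where $\eta$ is the finite signed measure
$$\eta(dx):=\int_0^\infty e^{-dqr}\,\mathbb E[S_r;\,Z_r+N\in dx]\,\frac{dr}r .$$

Since $\mathbb E[S_re^{iuS_r}]=ir\Psi'(u)e^{-r\Psi(u)}$, formula (5.2) shows that the Fourier transform of $\eta$ is
$$\frac{i\Psi'}{(\kappa+c)\varphi}\cdot\frac d{\kappa+c}=\frac{i\,d\,\kappa'}{(\kappa+c)^2}+\frac{i\varphi'}\varphi\cdot\frac{d\,\kappa}{(\kappa+c)^2}.$$
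The first term on the right is $\mathbb E[Ne^{iuN}]$. The two factors of the second term are
$$\frac{i\varphi'}{\varphi}=-\int e^{-iux}\,x\,\Pi_-(dx),\qquad\frac{d\,\kappa}{(\kappa+c)^2}=\int_0^\infty k(\ell)\,\mathbb E[e^{iuK_\ell}]\,\mathrm d\ell,$$
where $k(\ell):=d\cdot(1-c\ell)\,e^{-d\cdot\ell}$. Identifying the measures and evaluating them on $(0,\infty)$, we find
$$\mathbb E[X_\tau]=\frac{W_q}d-\int_0^\infty k(\ell)\,G(\ell)\,\mathrm d\ell,\qquad G(\ell):=\mathbb E[\Gamma(K_\ell)].\tag{5.3}$$

*Step 3: the estimate.* The function $G$ is non-decreasing, and $0\le G(\ell)\le W_q\ell$ by (5.1). Let $\ell_0:=1/(cd)$, which is smaller than $1/c$. Then $\int_{\ell_0}^\infty k=0$, and $k$ changes sign only at $1/c$, from positive to negative. Therefore
$$\int_{\ell_0}^\infty kG=\int_{\ell_0}^\infty k(\ell)\big(G(\ell)-G(1/c)\big)\,\mathrm d\ell\le0 .$$
On $[0,\ell_0]$ the function $k$ is positive, so
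$$\int_0^{\ell_0}kG\le W_q\int_0^{\ell_0}\ell\,k(\ell)\,\mathrm d\ell=W_q\,\frac{1-c+ce^{-1/c}}{d^2}.$$
Inserting both bounds in (5.3) gives
$$V_q\ge\frac{c\,(2-e^{-1/c})}{(1+c)^2}\,W_q .$$
The choice $c=2/3$ proves (a).

**(b)** If $P$ is non-increasing, selling at once matches the prophet. Otherwise let $\psi(\theta):=\log\mathbb E[e^{\theta P_1}]$ for $\theta\ge0$, and let $\gamma>0$ solve $\psi(\gamma)=q$. Put
$$\mu:=\psi'(0+),\qquad\lambda:=\psi'(\gamma),\qquad\rho:=\frac q{\gamma\lambda}.$$
We use three known facts about processes without upward jumps.

* The variable $\sup_{t\le T}P_t$ is exponential of rate $\gamma$ [16, Section 8.1].
* For $x\ge0$, $\mathbb P[P_T>x]=\rho e^{-\gamma x}$ [16, Corollary 8.9]. In particular $\rho\le1$.
* If such a process starts at $0$ and has mean $m>0$ and finite variance $v$ at time $1$, then the last time at which it is negative has expectation $v/m^2$. This follows by differentiating the Laplace transform of that time, given in [3].

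The first two facts give
$$W_q=\frac1\gamma-\frac\mu q,\qquad\mathbb E[P_T^-]=\frac\rho\gamma-\frac\mu q .$$

Let $\tau:=0$ if $P_T\le0$. If $P_T>0$, let $\tau$ be the first time at which $X_t>\lambda(T-t)$, or $T$ if there is no such time. In the latter case, that is on $\{P_T>0\}$, we have $X_\tau=\lambda(T-\tau)$, since $X_0<0$ and there are no upward jumps.

Let $\sigma_r:=\inf\{u>r:S_u>\lambda u\}$. Let $\widetilde{\mathbb P}$ be the law of $S$ with density process $e^{-\gamma S_u-qu}$. Since $S_{\sigma_r}\ge0$, the strong Markov property and the second fact yield
$$\mathbb P[T-\tau>r,\ P_T>0]=\mathbb P[\sigma_r<T,\ S_T<0]=\rho\,\mathbb E\big[e^{-q\sigma_r-\gamma S_{\sigma_r}};\sigma_r<\infty\big]=\rho\,\widetilde{\mathbb P}[\sigma_r<\infty].$$
Under $\widetilde{\mathbb P}$, the process $\lambda u-S_u$ has no upward jumps, mean $2\lambda$ and variance $\psi''(\gamma)$. Integrating over $r$ and using the third fact, we obtain
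$$\mathbb E[X_\tau]=\frac\rho\gamma-\frac\mu q+\frac{\rho\,\psi''(\gamma)}{4\lambda}.$$
Since $q/\gamma=\rho\lambda$, this rearranges to
$$q\big(2\,\mathbb E[X_\tau]-W_q\big)=A-2\rho B+\rho^2C,$$
where
$$A:=\frac q\gamma-\mu=\gamma\int_0^1(1-u)\,\psi''(\gamma u)\,du,\qquad B:=\lambda-\frac q\gamma=\gamma\int_0^1u\,\psi''(\gamma u)\,du,\qquad C:=\frac\gamma2\,\psi''(\gamma).$$
By the Lévy–Khintchine formula, $\psi''(\theta)=\sigma^2+\int_{(-\infty,0)}x^2e^{\theta x}\nu(dx)$, where $\nu$ is the Lévy measure. This function is non-negative, non-increasing and convex. Lemma A.1 gives $A-2\rho B+\rho^2C\ge0$, which proves (b).

**(c)** Take $P_t=at-J_t$, where $a>0$ and $J$ is a Poisson process of rate $\varepsilon$.

If $J_T=0$, then $X\le0$. If $J_T=1$, then $X_t=\mathbf 1_{\{U>t\}}-a(T-t)$, with $U$ uniform on $[0,T]$. In that case the seller gains at most
$$\max_r\ (1-ar)\frac rT=\frac1{4aT},$$
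while the prophet gains $1/(2aT)$ provided $aT\ge1$. In every case $X\le J_T$, and $\mathbb E[J_T;J_T\ge2]\le\varepsilon^2T^2$ for fixed $T$. Hence
$$V(T)\le\frac\varepsilon{4a}+\varepsilon^2T^2,\qquad W(T)\ge\frac{\varepsilon e^{-\varepsilon T}}{2a}\,\mathbf 1_{\{aT\ge1\}}.$$
It follows that $\limsup_{\varepsilon\to0}V_q/W_q\le e^{q/a}/2$. Letting $a\to\infty$ proves (c). ∎

## 6. Conclusion

For prices with exchangeable increments, knowing the final price is worth a fixed share of knowing the entire path, and the seller can collect that share without a model. In particular, Theorem 4.1 and (3.5) determine the value of the stopping problem for every Lévy bridge up to a factor of three:
$$\frac13\int_0^1\frac{\mathbb E[X_t^+]}{1-t}\,dt\ \le\ \sup_\tau\mathbb E[X_\tau]\ \le\ \int_0^1\frac{\mathbb E[X_t^+]}{1-t}\,dt .$$
Only the one-dimensional marginals of the bridge are needed.

Theorem 5.1 also describes long deterministic horizons. Since $V$ and $W$ are non-decreasing, letting $q\to0$ gives $V(\infty)\ge0.426\,W(\infty)$ for every integrable Lévy process. Without upward jumps it gives $V(\infty)\ge\frac12W(\infty)$.

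Two constants remain undetermined. The best fraction that can be guaranteed conditionally on the final price, over all processes with exchangeable increments, is at least $1/3$ and strictly less than $1/2$. The best fraction in Theorem 5.1(a) lies between $0.426$ and $1/2$. We expect the latter to be $1/2$, and to be valid at each fixed horizon on average over the final price, but we have not proved this.

## Appendix A. Technical lemma

**Lemma A.1.** *Let $h\ge0$ be integrable, non-increasing and convex on $(0,1]$. Put*
$$A=\int_0^1(1-u)h(u)\,du,\qquad B=\int_0^1uh(u)\,du,\qquad C=\frac{h(1)}2.$$
*Then $A-2\rho B+\rho^2C\ge0$ for every $\rho\in[0,1]$.*

*Proof.* Since $h$ is non-increasing,
$$A-B=\int_0^1(1-2u)\big(h(u)-h(1/2)\big)\,du\ge0.$$
By convexity, the function $j(u):=(h(u)-h(1))/(1-u)$ is non-increasing. Since $\int_0^1(1-3u)(1-u)\,du=0$,
$$A-2B+C=\int_0^1(1-3u)(1-u)\big(j(u)-j(1/3)\big)\,du\ge0 .$$
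Thus $C\ge2B-A$ and $A\ge B\ge0$. It follows that
$$A-2\rho B+\rho^2C\ge(1-\rho)\big((1+\rho)A-2\rho B\big)\ge0 .\qquad∎$$
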